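# WHICH CLOSED ORIENTABLE MANIFOLDS OF DIMENSION AT MOST FOUR ADMIT k-NN DIMENSION MAPS WITHOUT LEADING BIAS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local estimates of intrinsic dimension are often displayed as a map, in which high values are read as regions of high complexity. The map produced by the unweighted k-nearest neighbor (k-NN) slope estimator has a leading bias that depends on the embedding of the data manifold and on the sampling density. We ask when topology alone forces this bias to be positive somewhere. We answer the question for closed connected manifolds of dimension at most four, assumed orientable in dimension four, allowing any smooth Euclidean embedding and any smooth positive density. The leading bias can be nonpositive everywhere exactly on $S^2$, $S^3$, $S^4$, $S^2\times S^2$, $\mathbb{CP}^2$ and the connected sums of copies of $S^1\times S^3$. On each of these it can be made identically zero. On $S^2$, $S^2\times S^2$ and $\mathbb{CP}^2$ we also find all embeddings and densities that achieve this.

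***Index Terms***— Dimension estimation, k-NN distances, bias, weighted minimal submanifolds, isotropic curvature

## 1. INTRODUCTION

Sricharan, Raich and Hero [1] estimate the dimension of data on a smooth compact manifold without boundary from the growth of logarithmic k-NN distances. They introduce weights to cancel the bias of this slope estimator. Following [2], they then estimate dimension in small neighborhoods and segment a hyperspectral image using the resulting map.

It is natural to ask when the bias correction can be dispensed with. Curvature can raise or lower the local estimate, and so can a nonuniform density. With both at our disposal, and with unlimited ambient dimension, one might expect that the two effects can be made to cancel on any manifold.

We show that in low dimensions this is rarely possible. For example, data on a two-torus, on the rotation group $SO(3)$ or on $S^2\times S^1$ have a region where the leading bias is positive, for every smooth embedding and smooth positive density. Among closed orientable manifolds of dimension at most four we determine all the exceptions.

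Section 2 expresses the bias through a Schrödinger operator. Section 3 states the classification and constructs the exceptional examples. Sections 4 and 5 prove that there are no others, and Section 6 concludes.

## 2. DIMENSION MAPS

Local dimension estimators based on k-NN distances were proposed in [3, 4], and the bias caused by a nonuniform density is analyzed in [5]. The effect of curvature on the volume of small Euclidean balls was computed by Karp and Pinsky [6]; see [7] for kernel expansions with a density. The potential that appears is familiar from constrained quantum mechanics [8]. This section puts these known expansions in the form we need.

### 2.1. Preliminaries

*Notation.* Manifolds are smooth, closed and connected unless stated otherwise. For a $d$-manifold $M$ immersed in $\mathbb R^D$, let $g$ be the induced metric, $A$ the second fundamental form and $H=\operatorname{tr}A$. The Gauss equation is
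$$R_{ijkl}=\langle A_{ik},A_{jl}\rangle-\langle A_{il},A_{jk}\rangle ,$$
so the scalar curvature is $R=|H|^2-|A|^2$. With $\Delta=\operatorname{div}\nabla$, define
$$V=\tfrac14\big(|H|^2-2|A|^2\big)=\tfrac14\big(R-|A|^2\big),\qquad \mathcal L=-\Delta+V .$$
Let $\lambda(M)$ be the lowest eigenvalue of $\mathcal L$. It has a positive eigenfunction. We write $c_d$ for the volume of the unit $d$-ball and $\psi$ for the digamma function. Random variables are in bold type.

A *model* on $M$ is a smooth embedding in some $\mathbb R^D$ together with a smooth positive probability density $f$. Let $\mathbf r_k(x)$ be the Euclidean distance from $x\in M$ to its $k$-th nearest neighbor among $n$ i.i.d. reference samples from $f$. For target points $x_1,\dots,x_N$ chosen independently of these samples, put
$$\mathbf L_k=\frac1N\sum_{i=1}^N\log\mathbf r_k(x_i),\qquad \hat{\mathbf d}=\frac{\psi(2k)-\psi(k)}{\mathbf L_{2k}-\mathbf L_k}.$$
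This is the slope estimator of [1], with the centering $\psi(k)$ in place of $\psi(k-1)$. Taking the targets in a moving window gives the dimension map.

### 2.2. Bias

Define
$$b=-\frac{\mathcal Lf}{2(d+2)\,c_d^{2/d}\,f^{1+2/d}} .$$

**Proposition 2.1.** *Let $\mathbf U_k\sim\mathrm{Beta}(k,n-k+1)$. For a fixed model, uniformly in $x\in M$ and $k\le n$,*
$$d\,\mathbb E\log\mathbf r_k(x)=\psi(k)-\psi(n+1)-\log(c_df(x))-b(x)\,\mathbb E\mathbf U_k^{2/d}+O\big((k/n)^{4/d}\big).$$
*If $k/n\to0$ and $k/n^{4/(d+4)}\to\infty$, then*
$$\hat{\mathbf d}=d+\Big(\frac kn\Big)^{2/d}\Big[\frac{d(2^{2/d}-1)}{\log2}\cdot\frac1N\sum_i b(x_i)+o_P(1)\Big].\tag{1}$$

*Proof.* The geodesic from $x$ with unit direction $\xi$ reaches Euclidean distance $r$ at time $r+|A(\xi,\xi)|^2r^3/24+O(r^4)$. The volume density in normal coordinates is $1-\mathrm{Ric}(v,v)/6+O(|v|^3)$. The average of $|A(\xi,\xi)|^2$ over $\xi$ is $(|H|^2+2|A|^2)/(d(d+2))$. Integrating $f$ over the ball, with odd terms canceling under $\xi\mapsto-\xi$, gives
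$$\Pr(|\mathbf X-x|\le r)=c_dr^d\Big[f(x)-\frac{r^2\,\mathcal Lf(x)}{2(d+2)}+O(r^4)\Big],\qquad \mathbf X\sim f.\tag{2}$$
The quantile function $Q_x$ of $|\mathbf X-x|$ therefore satisfies, for $0<u<1$,
$$d\log Q_x(u)=\log u-\log(c_df(x))-b(x)u^{2/d}+O(u^{4/d}).$$
Since $\mathbf r_k(x)$ has the law of $Q_x(\mathbf U_k)$, the first claim follows.

In the stated range of $k$, the standard deviation of $\log\mathbf U_k$ is $O(k^{-1/2})=o((k/n)^{2/d})$, and $(n\mathbf U_k/k)^{2/d}\to1$ in $L^1$. Thus $\log\mathbf r_k(x)$ differs from its mean by $o((k/n)^{2/d})$ in $L^1$, uniformly in $x$. Averaging over the targets, at $k$ and at $2k$, gives (1). ∎

We call a model *balanced* if $b\equiv0$. We call it *conservative* if $b\le0$ everywhere, that is, if $\mathcal Lf\ge0$. In the proofs we also call an immersion with a positive function $f$ conservative when $\mathcal Lf\ge0$. This property passes to finite covers.

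## 3. CLASSIFICATION

For uniform densities, being conservative is the pointwise pinching condition $|A|^2\le|H|^2/2$. The study of such conditions through minimal submanifolds goes back to Lawson and Simons [9]. The closest results are those of Vlachos [10, 11], who treats pointwise pinching with equality allowed and uses the fact that in dimension four it implies nonnegative isotropic curvature. The restrictions we obtain in the uniform case should be credited to this literature.

Our results remove the pointwise assumption. This is essential for the bias question, because $V=\Delta f/f$ changes sign in every balanced model with nonconstant $f$. To our knowledge, the classification with an arbitrary density is new.

The proofs adapt the minimal hypersurface descent of Schoen and Yau [12]. They also use a conformal change to produce isotropic curvature bounds, a device applied to a different extrinsic problem by Chodosh and Li [13]. Our rigidity step is a conformal relative of a theorem of Ferus [14] on Kähler submanifolds.

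### 3.1. Main results and consequences

**Theorem 3.1.** *Let $M$ be a closed connected smooth manifold of dimension $1\le d\le4$, orientable if $d=4$. The following are equivalent.*

*(a) $M$ carries a balanced model.*

*(b) $M$ carries a conservative model.*

*(c) $M$ is diffeomorphic to $S^2$, $S^3$, $S^4$, $S^2\times S^2$, $\mathbb{CP}^2$, or a connected sum of copies of $S^1\times S^3$.*

The *standard embeddings* of $S^2\times S^2$ are the products of two round spheres of any radii. Those of $\mathbb{CP}^2$ send the line through a unit vector $x\in\mathbb C^3$ to the traceless Hermitian matrix $r(xx^*-I/3)$, where $r>0$.

**Theorem 3.2.** *The conservative models on $S^2$ are the uniform distributions on round spheres. On $S^2\times S^2$ and $\mathbb{CP}^2$, they are the images of standard embeddings, placed in any Euclidean space, under Möbius transformations with no pole on the manifold, with density inversely proportional to the length distortion. All these models are balanced.*

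The method also gives obstructions above dimension four.

**Theorem 3.3.** *Let $X$ be a closed connected orientable three-manifold and let $T^j$ be the torus of dimension $1\le j\le4$. Then $X\times T^j$ carries a conservative model if and only if $X\cong S^3$, and in that case it carries a balanced one.*

Suppose $M$ is excluded by Theorem 3.1 or 3.3. By (1), every model on $M$ has a nonempty open set and an $\epsilon>0$ such that, for targets in that set and $k$ as in (1),
$$\Pr\big(\hat{\mathbf d}>d+\epsilon(k/n)^{2/d}\big)\to1 .$$
This concerns the unrounded estimate, and $\epsilon$ depends on the model. Positive intrinsic curvature does not prevent the excess, since $SO(3)$ and all other nontrivial quotients of $S^3$ are excluded.

### 3.2. Construction of balanced models

The round sphere $S^d$ of radius $r$ has $V=d(d-2)/(4r^2)$, and $V$ is additive on products. Hence the uniform distributions on round $S^2$ and standard $S^2\times S^2$ are balanced.

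For a uniform unit vector $\mathbf y\in\mathbb C^3$, the variable $\frac12|xx^*-\mathbf y\mathbf y^*|^2=1-|x^*\mathbf y|^2$ is $\mathrm{Beta}(2,1)$. Small balls in standard $\mathbb{CP}^2$ therefore have mass exactly proportional to $r^4$. By (2), this model is balanced too.

When $d=4$ we have $\mathcal L=-\Delta+R/6-|A^\circ|^2/3$, where $A^\circ$ is the traceless part of $A$. Both $-\Delta+R/6$ and $|A^\circ|^2$ are conformally covariant. After a Möbius transformation with length distortion $\rho$, the new operator $\mathcal L'$ thus satisfies $\mathcal L'(f/\rho)=\rho^{-3}\mathcal Lf$. So every model listed in Theorem 3.2 is balanced.

**Lemma 3.4.** *If $M$ has an embedding $F$ with $V>0$, then it carries a balanced model.*

*Proof.* Choose a nonconstant smooth function $v$ on $M$, and consider the embeddings
$$F_\tau=\big(F,\ \tau\omega^{-3/2}\cos\omega v,\ \tau\omega^{-3/2}\sin\omega v\big),\qquad 0\le\tau\le1 .$$
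The metric of $F_1$ is $g+\omega^{-1}dv^2$. As $\omega\to\infty$, its second fundamental form is $\omega^{1/2}dv^2$ times a unit vector, plus $O(1)$. Hence $4V=-\omega|\nabla v|^4+O(\omega^{1/2})$.

For large $\omega$, a constant test function gives $\lambda<0$ at $\tau=1$. Since $\lambda>0$ at $\tau=0$, continuity gives a $\tau$ with $\lambda=0$. Take $f$ to be the corresponding positive eigenfunction, with integral one. ∎

The lemma applies to $S^3$, to $S^4$, and to the product of a small round $S^3$ with circles. The next lemma completes the proof that (c) implies (a).

**Lemma 3.5.** *For every $j\ge1$, the connected sum of $j$ copies of $S^1\times S^3$ embeds in $\mathbb R^5$ with $V>0$.*

*Proof.* Let $\Omega\subset\mathbb R^2$ be a smooth disc with $j$ holes. Solve $\Delta u=-1$ in $\Omega$ with $u=0$ on $\partial\Omega$. Then $u>0$ inside, and $\nabla u\ne0$ on the boundary by Hopf's lemma. For $\delta>0$ put
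$$\Phi(z,y)=\tfrac12|y|^2-\delta u(z),\qquad (z,y)\in\overline\Omega\times\mathbb R^3 .$$
The zero set $M$ is a smooth closed hypersurface diffeomorphic to $\partial(\overline\Omega\times D^3)$. This is the boundary of a five-ball with $j$ orientable one-handles, which is the required connected sum.

Let $\nu=(\nu_z,\nu_y)$ be the unit normal and let $c=|\nu_z|^2\in[0,1]$. Up to sign, $|\nabla\Phi|A$ is the restriction to $TM$ of $|dy|^2-\delta\nabla^2u$. It splits into the identity on a two-plane of $\mathbb R^3$ orthogonal to $y$ and a complementary block $B$.

On this block, $|dy|^2$ is positive semidefinite with trace $c$, and $\nabla^2u$ has trace $-1-\nabla^2u(\nu_z,\nu_z)$. So $\operatorname{tr}B=c+\delta+O(\delta c)$ and $|B|\le c+O(\delta)$. Consequently
$$4|\nabla\Phi|^2V=(2+\operatorname{tr}B)^2-2(2+|B|^2)\ge4\operatorname{tr}B-2|B|^2\ge c\,(2-O(\delta))+\delta\,(4-O(\delta)),$$
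which is positive for small $\delta$. ∎

Since (a) trivially implies (b), it remains to study conservative models.

## 4. DIMENSIONS ONE TO THREE

### 4.1. Curves and surfaces

A conservative model satisfies $\int Vf=\int\mathcal Lf\ge0$. For a curve, $V=-|A|^2/4$, so the curve would be straight, which is impossible.

For a surface, $V=-|A^\circ|^2/2$, so the surface is totally umbilic and hence a round sphere. Then $\Delta f\le0$, and $f$ is constant.

### 4.2. Weighted stability

Let $(M,f)$ be a conservative immersion and put $h=\log f$, so that
$$\Delta h+|\nabla h|^2\le V .$$
Let $\Sigma$ be a closed immersed submanifold of $M$ that is a stable critical point of the weighted volume $\int_\Sigma f^2$. Write $C$ for its second fundamental form in $M$ and $\eta=\operatorname{tr}C$.

The first variation gives $\eta=2\nabla^\perp h$. The second variation gives, for every real or complex normal field $Z$,
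$$0\le\int_\Sigma f^2\Big[|\nabla^\perp Z|^2-\sum_iR(Z,e_i,\bar Z,e_i)-|\langle C,Z\rangle|^2+2\nabla^2h(Z,\bar Z)\Big],\tag{3}$$
where $(e_i)$ is an orthonormal frame of $\Sigma$. Since $\Delta_\Sigma h=\operatorname{tr}_\Sigma\nabla^2h+|\eta|^2/2$, the normal trace of the last term satisfies
$$2\operatorname{tr}_\perp\nabla^2h=2\Delta h-2\Delta_\Sigma h+|\eta|^2\le2V-2|\nabla^\Sigma h|^2-2\Delta_\Sigma h+\tfrac12|\eta|^2 .\tag{4}$$

### 4.3. Three-manifolds

**Proposition 4.1.** *A three-manifold with a conservative immersion is diffeomorphic to $S^3$.*

*Proof.* By the Poincaré conjecture, proved by Perelman [15], it suffices to show that $M$ is simply connected. Suppose not. Minimize length for the metric $f^4g$ in a nontrivial free homotopy class. The minimizer $\gamma$ is stable for $\int f^2$. Parametrize it by $g$-arclength, with length $l$ and tangent $e_1$.

The holonomy of its normal bundle in $M$ has eigenvalues $e^{i\theta_1},e^{i\theta_2}$ with $|\theta_a|\le\pi$. Transporting eigenvectors and correcting their phases at a constant rate gives a periodic unitary normal frame $Z_1,Z_2$ with $|\nabla^\perp Z_a|=|\theta_a|/l$. Then
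$$f^2|\nabla^\perp(Z_a/f)|^2=h'^2+\theta_a^2/l^2 .$$
Apply (3) to $Z_1/f$ and $Z_2/f$, add, and use (4). The terms in $h'^2$ cancel and $h''$ integrates to zero, leaving
$$0\le\frac{\theta_1^2+\theta_2^2}{l}+\int_\gamma\Big[2V-\mathrm{Ric}(e_1,e_1)-\tfrac12|\eta|^2\Big].\tag{5}$$

Complete $e_1$ to an orthonormal frame, and put $w=A_{22}+A_{33}$ and $S=|A_{12}|^2+|A_{13}|^2$. The Gauss equation and the inequality $|A_{22}|^2+|A_{33}|^2\ge|w|^2/2$ give
$$\mathrm{Ric}(e_1,e_1)=\langle A_{11},w\rangle-S,\qquad 2V\le\langle A_{11},w\rangle-\tfrac12|A_{11}|^2-2S .$$
The Euclidean acceleration of $\gamma$ satisfies $|\gamma''|^2=|\eta|^2+|A_{11}|^2$. Thus (5) yields
$$\int_\gamma\Big[\tfrac12|\gamma''|^2+S\Big]\le\frac{\theta_1^2+\theta_2^2}{l}\le\frac{2\pi^2}{l}.$$

On the other hand, $\gamma'$ is a unit vector in $\mathbb R^D$ with mean zero. Wirtinger's inequality gives $\frac12\int|\gamma''|^2\ge2\pi^2/l$. So equality holds throughout: $\gamma$ traces a planar circle, $S\equiv0$, and $|\theta_1|=|\theta_2|=\pi$.

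Because $S\equiv0$, a field parallel in the normal bundle of $\gamma$ in $M$ is also parallel in its normal bundle in $\mathbb R^D$. For a planar circle the latter bundle has trivial holonomy. Hence $\theta_1=\theta_2=0$, a contradiction. ∎

### 4.4. Descent to hypersurfaces

**Lemma 4.2.** *Let $(M,f)$ be a conservative immersion. A closed connected two-sided hypersurface $\Sigma\subset M$ that is stable for $\int f^2$ has $\lambda(\Sigma)\ge0$ as an immersed submanifold of $\mathbb R^D$. It is therefore conservative with its first eigenfunction.*

*Proof.* Let $\nu$ be the unit normal. From $R_\Sigma=R-2\mathrm{Ric}(\nu,\nu)+|\eta|^2-|C|^2$ we get
$$2V-\mathrm{Ric}(\nu,\nu)-|C|^2+\tfrac12|\eta|^2=\tfrac12\big(R_\Sigma-|C|^2-|A|^2\big)\le2V_\Sigma .$$
The inequality holds because the Euclidean second fundamental form of $\Sigma$ is the orthogonal sum of $C$ and $A|_{T\Sigma}$.

Apply (3) and (4) with $Z=(\varphi/f)\nu$. With all derivatives taken on $\Sigma$, integration by parts gives
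$$
\begin{aligned}
0&\le\int_\Sigma\Big[|\nabla\varphi-\varphi\nabla h|^2+\varphi^2\big(2V_\Sigma-2|\nabla h|^2-2\Delta h\big)\Big]\\
&=2\int_\Sigma\big(|\nabla\varphi|^2+V_\Sigma\varphi^2\big)-\int_\Sigma|\nabla\varphi-\varphi\nabla h|^2
\end{aligned}
$$
for every smooth $\varphi$. Hence $\lambda(\Sigma)\ge0$. ∎

**Proposition 4.3.** *Let $M$ be oriented, of dimension $3\le d\le7$, with a conservative immersion. For any $\omega_1,\dots,\omega_{d-3}\in H^1(M;\mathbb Z)$, the class $[M]\cap(\omega_1\cup\dots\cup\omega_{d-3})$ is an integer combination of classes of embedded three-spheres.*

*Proof.* We induct on $d$, starting from Proposition 4.1. For $d\ge4$, weighted area is ordinary area for the metric $f^{4/(d-1)}g$. Since $d\le7$, the existence and regularity theory for minimizing hypersurfaces [16, 12] represents $[M]\cap\omega_1$ by an integer combination of smooth closed oriented embedded stable hypersurfaces. Each is conservative by Lemma 4.2. Apply the induction hypothesis to each of them, with the restrictions of the remaining classes. ∎

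*Proof of Theorem 3.3.* Existence was shown in Section 3.2. Conversely, apply Proposition 4.3 to the coordinate classes of $T^j$ and project to $X$. This writes $[X]$ as an integer combination of images of $[S^3]$.

Every map $S^3\to X$ lifts to the universal cover. Its degree is therefore zero if $\pi_1X$ is infinite, and divisible by $|\pi_1X|$ otherwise. Hence $\pi_1X$ is trivial and $X\cong S^3$. ∎

## 5. DIMENSION FOUR

The *isotropic curvature* of an orthonormal four-frame is
$$I=R_{1313}+R_{1414}+R_{2323}+R_{2424}-2R_{1234}.$$
In dimension four it depends only on the complex structure defined by $Je_1=e_2$ and $Je_3=e_4$. We use two classification theorems.

**(N)** A closed oriented locally irreducible Riemannian four-manifold with nonnegative isotropic curvature admits a metric of positive isotropic curvature, or is locally symmetric, or is Kähler. See [17] and [18, Theorem 1.1 and the remark after it].

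**(P)** A closed four-manifold with positive isotropic curvature is diffeomorphic to a connected sum of copies of $S^4$, $\mathbb{RP}^4$ and quotients $(S^3\times\mathbb R)/G$. Here each $G$ is a discrete cocompact group of isometries acting freely [19].

### 5.1. The metric defined by the density

Let $(M,f)$ be a conservative immersion of a four-manifold, and set $\tilde g=f^2g$.

**Lemma 5.1.** *For a $g$-orthonormal frame $(e_i)$, the isotropic curvature $\tilde I$ of $\tilde g$ in the frame $(e_i/f)$ satisfies*
$$f^2\tilde I=\frac{2\mathcal Lf}{f}+T+|A_{13}-A_{24}|^2+|A_{14}+A_{23}|^2,\tag{6}$$
*where*
$$T=\tfrac12|A_{11}-A_{22}|^2+2|A_{12}|^2+\tfrac12|A_{33}-A_{44}|^2+2|A_{34}|^2 .$$
*In particular, $\tilde g$ has nonnegative isotropic curvature.*

*Proof.* Put $p=\langle A_{11}+A_{22},A_{33}+A_{44}\rangle$ and $S=\sum_{i\le2<j}|A_{ij}|^2$. Then
$$2V=p-T-2S,\qquad I=p-S-2\langle A_{13},A_{24}\rangle+2\langle A_{14},A_{23}\rangle .$$
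So $I-2V$ is the sum of the last three terms of (6).

With $h=\log f$, sectional curvatures transform by
$$f^2\tilde K_{ij}=K_{ij}-h_{ii}-h_{jj}+h_i^2+h_j^2-|\nabla h|^2,$$
while $f^2\tilde R_{1234}=R_{1234}$. Summing gives $f^2\tilde I=I-2\Delta f/f$, and (6) follows. ∎

**Lemma 5.2.** *If $M$ is oriented, then either it admits a metric of positive isotropic curvature or a finite cover of $(M,\tilde g)$ is Kähler.*

*Proof.* If $\tilde g$ is locally irreducible, use (N). Its scalar curvature is nonnegative, so in the locally symmetric case it is locally a round $S^4$ or a Fubini–Study $\mathbb{CP}^2$. The conclusion holds for both.

Otherwise, consider the de Rham decomposition of the universal cover. If it is flat, a finite cover of $M$ is a flat torus, which is Kähler. If it is a nonflat product of two surfaces, a finite-index group of deck transformations preserves a product complex structure.

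The remaining case is $\mathbb R\times Y$ with $Y$ an irreducible three-manifold. Taking $e_1$ along $\mathbb R$ shows that the isotropic curvatures are the Ricci curvatures of $Y$. These are nonnegative, so $Y$ is compact by the Cheeger–Gromoll theorem [20].

A compact simply connected manifold cannot split off a line. Ricci flow therefore makes the Ricci curvature of $Y$ positive [21]. The flow preserves isometries, so the new product metric descends to $M$, and it has positive isotropic curvature. ∎

### 5.2. The positive case

**Proposition 5.3.** *If an oriented four-manifold has a conservative immersion and admits positive isotropic curvature, then it is $S^4$ or a connected sum of copies of $S^1\times S^3$.*

*Proof.* Apply (P). Orientability excludes $\mathbb{RP}^4$ and makes each $G$ orientation preserving. An element of $G$ that reflected $\mathbb R$ would act on $S^3$ with determinant $-1$, and would then have a fixed point. So $G$ acts on $\mathbb R$ by translations, with infinite cyclic image and finite kernel $\Gamma$. If $\Gamma$ is trivial, the summand is $S^1\times S^3$.

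Suppose $\Gamma$ contains $\mathbb Z_p$ for a prime $p$. A suitable power of an element of infinite order centralizes $\Gamma$, so $G$ has a finite-index subgroup $\mathbb Z_p\times\mathbb Z$. Since $G$ is a free factor of $\pi_1M$, there is a retraction $\pi_1M\to G$. The preimage of $\mathbb Z_p\times\mathbb Z$ defines a finite cover $M'$ and a homomorphism $\pi_1M'\to\mathbb Z_p$.

A slice $(S^3/\mathbb Z_p)\times\{t\}$ avoiding the connected-sum region maps to $M'$. Its fundamental group maps isomorphically onto $\mathbb Z_p$. Its fundamental class therefore has nonzero image in $H_3(K(\mathbb Z_p,1);\mathbb Z)=\mathbb Z_p$.

But Proposition 4.3 and Poincaré duality show that $H_3(M';\mathbb Z)$ is generated by spheres. These have zero image because $K(\mathbb Z_p,1)$ is aspherical. This contradiction shows that $\Gamma$ is trivial. ∎

### 5.3. The Kähler case

**Proposition 5.4.** *Let $F:M\to\mathbb R^D$ be an immersion of a four-manifold, conservative with the function $f$. If $\tilde g$ is Kähler, then $M$ is $S^2\times S^2$ or $\mathbb{CP}^2$, and there is a standard embedding $F_0$ such that*
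$$f(x)f(y)\,|F(x)-F(y)|^2=|F_0(x)-F_0(y)|^2\qquad\text{for all }x,y\in M.\tag{7}$$
*In particular, $F$ is injective. It is a Möbius image of $F_0$ with length distortion $1/f$.*

*Proof.* *Step 1: invariant Hessians.* Let $J$ be the complex structure. A Kähler metric has zero isotropic curvature on frames of the form $(e_1,Je_1,e_3,Je_3)$. All terms of (6) then vanish, which gives $A(JX,JY)=A(X,Y)$. By the Gauss equation, $\mathrm{Ric}_g$ is also $J$-invariant.

Write $\equiv$ for equality modulo pointwise multiples of $g$. The conformal change formulas give, for any smooth $u$,
$$\mathrm{Ric}_g\equiv\mathrm{Ric}_{\tilde g}+2f^{-1}\tilde\nabla^2f,\qquad \tilde\nabla^2(fu)\equiv f\nabla^2u+u\tilde\nabla^2f .$$
The first shows that $\tilde\nabla^2f$ is $J$-invariant. We also have $\nabla^2F=A$ and $\nabla^2(|F|^2/2)=g+\langle F,A\rangle$. The second formula thus shows that every component of
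$$\hat F=f\cdot\big(1,\ F,\ |F|^2/2\big)$$
has $J$-invariant $\tilde g$-Hessian.

Give the target the Lorentzian quadratic form $q(s,v,t)=|v|^2-2st$. Then $\hat F$ takes values in the null cone, induces the metric $\tilde g$, and satisfies
$$q\big(\hat F(x)-\hat F(y)\big)=f(x)f(y)|F(x)-F(y)|^2 .\tag{8}$$

*Step 2: homogeneity.* A real function $\phi$ has $J$-invariant Hessian exactly when $J\tilde\nabla\phi$ is a Killing field. Such functions with mean zero form a finite-dimensional Lie algebra under the Poisson bracket. It is of compact type, since the $L^2$ inner product is invariant.

Because $\hat F$ is an immersion, these Hamiltonian Killing fields span every tangent space. They therefore generate a transitive action, and the moment map is a covering of a coadjoint orbit of a compact group. Such orbits are simply connected. In real dimension four, with their invariant metrics, they are the products of two round spheres and the Fubini–Study planes [22, Chapter 8].

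Let $F_0:M\to E$ be the corresponding standard embedding, isometric for $\tilde g$. Here $E$ is $\mathbb R^3\oplus\mathbb R^3$ or the space of traceless Hermitian matrices. On these manifolds the Hamiltonians of Killing fields are the affine functions of $F_0$. Hence $\hat F=c+\Lambda F_0$ for a constant $c$ and a linear map $\Lambda$.

*Step 3: $\Lambda$ is an isometry.* Since $\hat F$ and $F_0$ induce the same metric, the quadratic form $Q(v)=q(\Lambda v)-|v|^2$ vanishes on every tangent vector of $F_0$.

For $S^2\times S^2$, every vector of $E$ is tangent at some point, so $Q=0$. For $\mathbb{CP}^2$, every Hermitian matrix with eigenvalues $s,-s,0$ is tangent at some point. In any unitary basis, these matrices include three distinct lines in the plane of traceless diagonal matrices. A quadratic form vanishing on three such lines vanishes on the plane. Every element of $E$ is diagonal in some unitary basis, so again $Q=0$.

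Equation (8) now gives (7). Finally, place $F$ and $F_0$ in a common Euclidean space. The null vectors $\hat F(x)$ and $(1,F_0(x),|F_0(x)|^2/2)$ have the same pairwise inner products. Each family spans a nondegenerate subspace, because it contains nonproportional null vectors. A Lorentz transformation therefore carries one family to the other, and it induces the required Möbius transformation. ∎

### 5.4. Proof of Theorems 3.1 and 3.2

Existence was proved in Section 3.2, and necessity for $d\le3$ in Section 4. Let $M$ be an oriented four-manifold with a conservative model, and apply Lemma 5.2.

In the first case, Proposition 5.3 shows that $M$ is $S^4$ or a connected sum of copies of $S^1\times S^3$.

In the second case, apply Proposition 5.4 to the Kähler cover, immersed through $M$. That immersion is injective, so the cover is trivial. Thus $M$ is $S^2\times S^2$ or $\mathbb{CP}^2$, with a model of the form stated in Theorem 3.2.

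This proves Theorem 3.1. The manifolds of the first case have second Betti number zero, so $S^2\times S^2$ and $\mathbb{CP}^2$ arise only in the second. Together with Section 4.1, this proves Theorem 3.2. ∎

## 6. CONCLUSION

We determined which closed manifolds of dimension at most three, and which closed orientable four-manifolds, can be embedded and sampled so that the unweighted k-NN dimension map has no leading bias. On all the others in this range, every smooth model has a region where the map asymptotically overestimates the dimension. Removing that term requires changing the estimator, for example by weighting as in [1].

We have not classified nonorientable four-manifolds. The argument of Section 5.4 shows that the orientation cover of a conservative one must be $S^4$ or a connected sum of copies of $S^1\times S^3$. It does not decide whether $\mathbb{RP}^4$ carries a conservative model.
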